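# NEAR-OPTIMAL NONLINEAR PROGRAMMING FROM ONE CONSTRAINT VIOLATION VALUE UNDER LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative-free filter method judges a trial point by two numbers: its objective value and an aggregate constraint violation. This paper asks how much is lost by the aggregation. Suppose that the functions have bounded Lipschitz derivatives, the gradients of nearly active constraints are uniformly linearly independent, and the starting point is near the feasible region. We show that $O(n\varepsilon^{-2}\log^6(2/\varepsilon))$ exact evaluations of the objective and the squared Euclidean violation then suffice to find an $\varepsilon$-KKT point in $n$ variables. The bound does not depend on the number $m$ of equality and inequality constraints. In high dimension it is optimal among deterministic methods up to the logarithms, even if every constraint value is reported. Under a gradient domination condition, the dependence on $\varepsilon$ is polylogarithmic. The choice of norm matters: with the maximum violation and $2\le m\le n/2$, order $mn/\log m$ evaluations are necessary at a fixed accuracy, even for randomized methods.

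**Key words.** Constraint violation function, filter algorithm, derivative-free optimization, evaluation complexity, nonlinear programming.

**AMS subject classifications.** 90C30, 90C56, 90C60, 65K05

## 1. Introduction.

We study the nonlinear program

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le0\ \ (i\in\mathcal I),\qquad c_i(x)=0\ \ (i\in\mathcal E), \tag{1.1}
$$

with constraint vector $C=(c_1,\dots,c_m)^T$ and feasible region $\Omega$. An evaluation at $x$ returns only $f(x)$ and

$$
h(x)=\sum_{i\in\mathcal I}\max\{c_i(x),0\}^2+\sum_{i\in\mathcal E}c_i(x)^2 .
$$

The algorithm is not told how many constraints there are or which ones are violated.

This is the information on which the pattern search filter method of Audet and Dennis [2] bases its decisions. They sought to avoid penalty parameters and multiplier estimates, and accepted weaker optimality conditions in return. They recommended this particular $h$ because it inherits the differentiability of $C$. The progressive barrier [3] uses the same two numbers. The augmented Lagrangian pattern search of Lewis and Torczon [12] and the penalty-interior point method of Brilli *et al.* [5] reach KKT points, but use the constraints individually. See [10] for a survey.

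Much is known about complexity when the constraints are available separately. Cartis, Gould and Toint [7] obtain $O(\varepsilon^{-2})$ evaluations of the functions and their first derivatives when an exact penalty parameter remains bounded. Li *et al.* [13] give a zeroth-order augmented Lagrangian method with a bound of order $n\varepsilon^{-3}$, up to logarithms.

With $f$ and $h$ alone, the classical approach is to minimize $f+\rho h$. This needs $\rho$ of order $1/\varepsilon$ and is ill conditioned. Under regularity conditions weaker than linear independence, Lin, Ma and Xu [14] obtain gradient complexities of order $\varepsilon^{-5/2}$ for convex constraints and $\varepsilon^{-3}$ for nonconvex ones, again up to logarithms. The usual cure for the ill conditioning is to shift each constraint by its multiplier, and that cannot be done after aggregation. Chen, Xu and Zhang [8] reach the exponent $2$ for related bilevel problems whose lower-level function has a Lipschitz Hessian. Inequality constraints deprive $h$ of that property.

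We show that under uniform linear independence the squared Euclidean violation loses almost nothing. The results below use assumptions (A1)–(A3) of Section 2, and the constants depend only on the independence constant $\sigma$.

- A deterministic method finds an $\varepsilon$-KKT point with $O(n\varepsilon^{-2}\log^6(2/\varepsilon))$ evaluations of $(f,h)$, for any $m$ (Theorem 5.4). It needs neither convexity nor strict complementarity.
- Under gradient domination with constant $\alpha$, the same method uses $O(n\alpha^{-1}\log^7(2/\varepsilon))$ evaluations (Corollary 5.5).
- For deterministic methods in high dimension, no other violation function, nor the whole vector $C$, improves the first bound by more than logarithms (Proposition 6.1).
- With the maximum violation in place of $h$, the cost at a fixed accuracy rises from $O(n)$ to at least order $mn/\log m$, for $2\le m\le n/2$ and large $n$ (Theorem 6.2).

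The method simulates Uzawa's multiplier iteration [1] without forming a multiplier vector. The multipliers are stored as the constraint violations of an infeasible point. They are updated by solving well-conditioned equations that involve $\nabla h$ at a point and at its reflections through other points. This device is the main new ingredient. The method takes finite differences of $f$ and $h$, so it is not itself a pattern search.

Section 2 gives the background and Section 3 introduces the reflections. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds, and Section 7 an example and a discussion.

## 2. Background.

### 2.1. Notation and assumptions.

Vector norms are Euclidean and matrix norms are spectral unless marked otherwise. Let $J$ be the Jacobian of $C$. For a vector $w$ indexed by constraints, $[w]$ replaces each inequality component by its positive part and leaves the equality components unchanged. Thus $[\,\cdot\,]$ is the projection onto $\Lambda=\{\lambda:\lambda_i\ge0\text{ for }i\in\mathcal I\}$, and

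$$
h=\|[C]\|^2,\qquad \tfrac12\nabla h=J^T[C].
$$

The ordinary positive part is written $w_+$. We assume the following for a known $\sigma\in(0,1]$.

**(A1)** The maps $\nabla f$ and $J$ are bounded in norm by $1$ and are $1$-Lipschitz on $\mathbb R^n$.

**(A2)** For each $\bar x\in\Omega$, the matrix $A$ whose rows are the gradients at $\bar x$ of the constraints with $c_i(\bar x)\ge-\sigma$ satisfies $\|A^T\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$.

**(A3)** The value $f^*=\inf_\Omega f$ is finite, $f(x_0)-f^*\le1$, and $\operatorname{dist}(x_0,\Omega)\le\sigma^2/12$.

The bounds equal to $1$ are normalizations, obtained by scaling $f$ and $C$.

DEFINITION 2.1. *A point $x$ is an $\varepsilon$-KKT point if there is a $\mu\in\Lambda$ such that*

$$
\|\nabla f(x)+J(x)^T\mu\|\le\varepsilon,\qquad \|[C(x)]\|\le\varepsilon,\qquad \sum_{i:\,\mu_i\ne0}c_i(x)^2\le\varepsilon^2 .
$$

### 2.2. The linearized problem.

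Fix $\bar x\in\Omega$. Let $I$ index the rows of the matrix $A$ in (A2), and put

$$
g=\nabla f(\bar x),\qquad b=-C_I(\bar x),\qquad r(u)=Au-b,\qquad G(u)=A^T[r(u)].
$$

Then $b\ge0$, the equality components of $b$ vanish, and $G$ is $1$-Lipschitz. The polyhedron $Q=\{u:[r(u)]=0\}$ contains the origin.

For $\gamma>0$, let $e^*$ be the projection of $-\gamma g$ onto $Q$. This is the step that we wish to compute. There is a $\lambda^*\in\Lambda$ with

$$
e^*=-\gamma(g+A^T\lambda^*),\qquad \lambda_i^*\,r_i(e^*)=0\ \text{ for all } i. \tag{2.1}
$$

Since $0\in Q$, both $\|e^*\|$ and $\|e^*+\gamma g\|$ are at most $\gamma$. In particular, $\|\lambda^*\|\le1/\sigma$.

LEMMA 2.2. *The map $\frac12\nabla h$ is $2$-Lipschitz on the unit ball centered at $\bar x$. If $\|u\|\le\sigma$, then $\|\frac12\nabla h(\bar x+u)-G(u)\|\le\frac32\|u\|^2$.*

*Proof.* We have $\|[C(\bar x+u)]\|\le\|u\|$, which together with (A1) gives the first claim. If $\|u\|\le\sigma$, the constraints outside $I$ remain satisfied at $\bar x+u$. The difference in the second claim is therefore

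$$
(J_I(\bar x+u)-A)^T[C_I(\bar x+u)]+A^T\big([C_I(\bar x+u)]-[r(u)]\big).
$$

The two terms have norms at most $\|u\|^2$ and $\frac12\|u\|^2$. ∎

## 3. Reflection equations.

The algorithm can approximate $G$, but it knows neither $A$ nor $b$. This section shows that it can still prescribe individual components of $r$. Throughout, $\beta=1-\sigma^2/18$.

### 3.1. Admissible maps.

DEFINITION 3.1. *A map $\Phi(u)=A^T\varphi(r(u))$ is admissible with box $B=\prod_iB_i$ if $\varphi$ acts componentwise and each $\varphi_i$ has these properties: it is nondecreasing and $3$-Lipschitz, it vanishes on the nonempty closed interval $B_i$, and $|\varphi_i(t)|\ge\operatorname{dist}(t,B_i)$ for all $t$.*

Because $A$ has full row rank, the zero set of such a map is the nonempty polyhedron $S=\{u:r(u)\in B\}$. Moreover,

$$
\operatorname{dist}(u,S)\le\operatorname{dist}(r(u),B)/\sigma. \tag{3.1}
$$

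Fix a positive integer $K$. Let $\mathrm{RELAX}(\widetilde\Phi;u^0)$ be the point $u^K$ produced by the iteration $u^{j+1}=u^j-\frac13\widetilde\Phi(u^j)$. The next lemma is a standard error bound argument, as in [15].

LEMMA 3.2. *Let $\Phi$ be admissible with zero set $S$. Suppose that $\|\widetilde\Phi-\Phi\|\le\eta$, and let $d_0=\operatorname{dist}(u^0,S)$. Then*

$$
\operatorname{dist}(u^K,S)\le\beta^Kd_0+6\eta/\sigma^2,\qquad \|u^j-u^0\|\le2d_0+K\eta\quad(0\le j\le K).
$$

*Proof.* Let $\bar u\in S$ and write $\varphi=\varphi(r(u))$. Monotonicity and the Lipschitz bound give $\varphi^T(r(u)-r(\bar u))\ge\frac13\|\varphi\|^2$. Hence

$$
\|u-\tfrac13\Phi(u)-\bar u\|^2\le\|u-\bar u\|^2-\tfrac19\|\varphi\|^2 .
$$

By (3.1), $\|\varphi\|\ge\sigma\operatorname{dist}(u,S)$. An exact step therefore multiplies the distance to $S$ by at most $\beta$, and it does not increase the distance to any point of $S$. The error adds at most $\eta/3$ per step. Summing gives both estimates. ∎

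### 3.2. Activating constraints and prescribing violations.

A zero of the first map below is a point of $Q$ at which every constraint violated at either of two given points is active. A zero of the second map has prescribed violations on the active constraints.

LEMMA 3.3. *(i) Let $w=r(u)$ and $z=r(y)$. The map*

$$
p\mapsto G(p)+2G(u)-G(2u-p)+2G(y)-G(2y-p)
$$

*is admissible. Its intervals are $B_i=\{0\}$ for equalities and $B_i=\big[\,2\min\{0,\max\{w_i,z_i\}\},\,0\,\big]$ for inequalities.*

*(ii) Let $p\in Q$ and $\pi=r(p)$, and let $\tau\in\Lambda$ satisfy $\tau_i\pi_i=0$ for all $i$. The map*

$$
v\mapsto G(v)-G(2p-v)-A^T\tau
$$

*is admissible. Its intervals are $\{\tau_i/2\}$ for equalities, $\{\tau_i\}$ for inequalities with $\pi_i=0$, and $[2\pi_i,0]$ for the other inequalities. Every zero $v$ satisfies $G(2p-v)=-\frac12A^T\tau^{\mathcal E}$, where $\tau^{\mathcal E}$ is $\tau$ with its inequality components set to zero.*

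*Proof.* Since $r$ is affine, $r(2u-p)=2r(u)-r(p)$, and likewise for the other reflections.

(i) For an equality, $\varphi_i(t)=3t$. For an inequality,

$$
\varphi_i(t)=t_++\psi_{w_i}(t)+\psi_{z_i}(t),\qquad\text{where }\ \psi_a(t)=2a_+-(2a-t)_+ .
$$

The function $\psi_a$ is nondecreasing and $1$-Lipschitz. It is nonnegative for $t\ge0$, and it equals $-(2\min\{a,0\}-t)_+$ for $t\le0$. The required properties follow.

(ii) In the three cases, $\varphi_i(t)$ equals $2t-\tau_i$, $\ t-\tau_i$, and $t_+-(2\pi_i-t)_+$, respectively. At a zero $v$, the inequality components of $2\pi-r(v)$ are nonpositive, and the equality components equal $-\tau_i/2$. ∎

## 4. An algorithm that uses only $f$ and $h$.

### 4.1. Computation of the step.

The following procedure receives approximations $\widetilde G$ and $\tilde g$ of $G$ and $g$, and an upper bound $\ell\in(0,\gamma]$ on $\|e^*\|$.

> **Procedure STEP($\ell$).** Set $u_0=s_0=0$. For $k=0,\dots,K-1$, perform the following.
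>
> 1. TRIAL POINT: Set $\delta_k=\ell/\gamma+\beta^k$ and $y_k=-(\ell/\delta_k)(\tilde g+s_k)$.
> 2. ACTIVATION: Set
> $$p_k=\mathrm{RELAX}\big(p\mapsto\widetilde G(p)+2\widetilde G(u_k)-\widetilde G(2u_k-p)+2\widetilde G(y_k)-\widetilde G(2y_k-p);\ u_k\big).$$
> 3. LIFTING: With $\Psi(v)=\widetilde G(v)-\widetilde G(2p_k-v)-\ell s_k$, set
> $$v_k'=\mathrm{RELAX}(\Psi;\,p_k),\qquad v_k=\mathrm{RELAX}\big(\Psi+2\widetilde G(2p_k-v_k');\ p_k\big).$$
> 4. UPDATE: Set $u_{k+1}=\dfrac{v_k+\delta_ky_k}{1+\delta_k}$ and $s_{k+1}=\dfrac{1+\delta_k}{\ell}\,\widetilde G(u_{k+1})$.
>
> Return $e=-\gamma(\tilde g+s_K)$.

The point $u_k$ stores the multipliers, and $s_k$ approximates their contribution to the gradient of the Lagrangian. The second lifting corrects the factor $\frac12$ on the equalities. The term $\beta^k$ shortens the early trial steps, so that all evaluations stay where the linearization is accurate. The procedure calls $\widetilde G$ a total of $O(K^2)$ times.

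### 4.2. Description of the algorithm.

Let $\varepsilon\in(0,1]$. Let $\nu\in(0,1)$ be a small constant depending only on $\sigma$, to be fixed in the proof of Theorem 5.4. Take $K$ to be the least positive integer with $K\beta^K\le\nu\varepsilon/8$, and set

$$
\gamma=\nu/K^3,\qquad \ell_{\min}=\gamma\varepsilon/8,\qquad \zeta=\ell_{\min}^2 .
$$

Then $K=O(\log(2/\varepsilon))$, and

$$
\beta^K\le K^2\ell_{\min},\qquad \beta^{6K}\le\zeta. \tag{4.1}
$$

Let $\widetilde\nabla$ denote the forward difference gradient with increment $\sigma^2\zeta/(8\sqrt n)$. It costs $n+1$ evaluations. By (A1) and Lemma 2.2, its error for $f$ and for $\frac12h$ is at most $\sigma^2\zeta/8$ at all points within distance $\frac34$ of $\Omega$. Let $\mathrm{RESTORE}(x)$ be the result of $6K$ steps $x\leftarrow x-\frac12\widetilde\nabla h(x)$.

> **The reflection algorithm.**
>
> - INITIALIZATION: Set $x=\mathrm{RESTORE}(x_0)$ and $\ell=\gamma$.
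> - STEP COMPUTATION: Compute $e=\mathrm{STEP}(\ell)$ with $\tilde g=\widetilde\nabla f(x)$ and $\widetilde G(u)=\frac12\widetilde\nabla h(x+u)$.
> - PARAMETER UPDATE: If $\|e\|>\ell/4$, accept the step by setting $x\leftarrow\mathrm{RESTORE}(x+e)$ and $\ell\leftarrow\gamma$. Otherwise set $\ell\leftarrow\ell/2$.
> - TERMINATION: If $\ell<\ell_{\min}$, return $x$. Otherwise repeat from the step computation.

## 5. Complexity of the algorithm.

Constants in $O(\cdot)$ depend only on $\sigma$. Until $\nu$ is fixed, they are independent of $\nu$.

### 5.1. Results for the linearized problem.

PROPOSITION 5.1. *There is a constant $\kappa=\kappa(\sigma)\ge1$ with the following property. Suppose that $\|e^*\|\le\ell\le\gamma$ and*

$$
\beta^K\ell\le E\le\kappa^{-1}\min\{\ell/K,\ \ell^2/\gamma\}. \tag{5.1}
$$

*Suppose also that $\|\tilde g-g\|\le E/\ell$, and that $\|\widetilde G(u)-G(u)\|\le E$ whenever $\|u\|\le\kappa K\ell$. Then the output of $\mathrm{STEP}(\ell)$ satisfies $\|e-e^*\|\le\kappa\gamma E/\ell$.*

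*Proof.* Replace $\widetilde G$ by $G$ outside the ball of radius $\kappa K\ell$. We will see that the procedure never leaves this ball, so the replacement has no effect.

Define $\lambda_0=0$ and $\lambda_{k+1}=(1+\delta_k)[r(u_{k+1})]/\ell$. Since $\delta_k\le2$,

$$
\|s_k-A^T\lambda_k\|\le3E/\ell. \tag{5.2}
$$

Define also $D(u)=\|(-2b-r(u))_+\|$. This function is convex and $1$-Lipschitz, and $D(0)=0$. We prove by induction that, for sufficiently large $\kappa$,

$$
\|\lambda_k-\lambda^*\|\le2\sigma^{-2}\beta^k+\ell/\gamma,\qquad D(u_k)\le15\sigma^{-3}\ell. \tag{5.3}
$$

Both inequalities hold for $k=0$. Assume them for some $k<K$, and write $w=r(u_k)$, $z=r(y_k)$ and $\tau=\ell\lambda_k$. If $\kappa\ge4$, then (2.1) and (5.1)–(5.3) give

$$
\|[w]\|\le\|\tau\|\le4\sigma^{-2}\ell,\qquad
\|y_k\|\le\frac{\ell}{\delta_k}\Big(\frac{3\ell}{\gamma}+2\sigma^{-2}\beta^k\Big)\le3\sigma^{-2}\ell. \tag{5.4}
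$$

*Activation.* Let $B$ be the box in Lemma 3.3(i). For an inequality with $w_i\le0$,

$$
\operatorname{dist}(w_i,B_i)\le(2z_i-w_i)_+\le(-2b_i-w_i)_++2|(Ay_k)_i|.
$$

For every other row the distance is $|[w]_i|$. Therefore

$$
\operatorname{dist}(w,B)\le\|[w]\|+D(u_k)+2\|y_k\|=O(\ell).
$$

The map used in the activation differs from the admissible map by at most $7E$. By (3.1), (5.1) and Lemma 3.2, there is a point $\bar p$ with $\pi=r(\bar p)\in B$ and $\|p_k-\bar p\|=O(E)$.

In particular $\bar p\in Q$, and $\pi_i=0$ for every equality and whenever $w_i>0$ or $z_i>0$. It follows that $\tau_i\pi_i=0$ for all $i$. Also $\pi_i\ge2\min\{z_i,0\}\ge-2b_i-2|(Ay_k)_i|$, so

$$
D(\bar p)\le2\|y_k\|\le6\sigma^{-2}\ell. \tag{5.5}
$$

*Lifting.* By (5.2), $\Psi$ is within $O(E)$ of the map in Lemma 3.3(ii) with data $(\bar p,\tau)$. By (3.1), the distance from $p_k$ to the zero set of that map is at most $\|\tau\|/\sigma+O(E)$. Lemma 3.2 places $v_k'$ within $O(E)$ of a zero. Consequently,

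$$
\|2\widetilde G(2p_k-v_k')+A^T\tau^{\mathcal E}\|=O(E).
$$

The map used for $v_k$ is thus within $O(E)$ of the map in Lemma 3.3(ii) with data $(\bar p,\tau+\tau^{\mathcal E})$. The distance from $p_k$ to its zero set is again at most $\|\tau\|/\sigma+O(E)$. Lemma 3.2 gives a zero $\bar v$ with

$$
\|v_k-\bar v\|=O(E),\qquad \|v_k-\bar p\|\le8\sigma^{-3}\ell+O(KE). \tag{5.6}
$$

By (5.1), (5.5) and (5.6), $D(v_k)\le15\sigma^{-3}\ell$ when $\kappa$ is large. Since $D(y_k)\le\|y_k\|$, convexity of $D$ gives the second inequality of (5.3) for $k+1$.

*Update.* If $\pi_i=0$, then $r_i(\bar v)=\tau_i$. If $\pi_i<0$, then row $i$ is an inequality, $\tau_i=0$, and both $r_i(\bar v)$ and $z_i$ are nonpositive. Hence

$$
[r(\bar v)+\delta_kz]=[\tau+\delta_kz].
$$

Now $\ell\lambda_{k+1}=[r(v_k)+\delta_kz]$. Substituting the definition of $y_k$, and using (5.2) and (5.6), we obtain

$$
\|\lambda_{k+1}-T_k(\lambda_k)\|=O(E/\ell),\qquad\text{where }\ T_k(\lambda)=\big[\lambda-A(g+A^T\lambda)-\delta_kb/\ell\big].
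$$

The map $T_k$ is $(1-\sigma^2)$-Lipschitz, because the eigenvalues of $AA^T$ lie in $[\sigma^2,1]$. By (2.1),

$$
T_k(\lambda^*)=\big[\lambda^*+r(e^*)/\gamma-\beta^kb/\ell\big].
$$

This vector agrees with $\lambda^*$ on the equalities and on the inequalities with $\lambda_i^*=0$. On the remaining rows, $r_i(e^*)=0$ and $b_i=(Ae^*)_i$. Therefore $\|T_k(\lambda^*)-\lambda^*\|\le\beta^k\|e^*\|/\ell\le\beta^k$, and

$$
\|\lambda_{k+1}-\lambda^*\|\le(1-\sigma^2)\|\lambda_k-\lambda^*\|+\beta^k+O(E/\ell). \tag{5.7}
$$

For large $\kappa$, the last term is at most $\sigma^2\ell/\gamma$. Since $1-\sigma^2/2\le\beta$, the first inequality of (5.3) follows for $k+1$. The implied constants depend only on the explicit bounds in (5.3), and so they do not grow with $k$.

*Conclusion.* By Lemma 3.2, all iterates of the three relaxations in round $k$ lie within $O(\ell)$ of $u_k$. With (5.4), this gives $\|u_{k+1}\|\le\|u_k\|+O(\ell)$. Every argument of $\widetilde G$, including the reflected points, thus has norm $O(K\ell)$.

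Iterating (5.7) gives $\|\lambda_K-\lambda^*\|\le2\sigma^{-2}\beta^K+O(E/\ell)=O(E/\ell)$. By (2.1) and (5.2), $\|e-e^*\|=O(\gamma E/\ell)$. None of the implied constants depends on $\kappa$, so $\kappa$ can be chosen large enough for all of these requirements. ∎

### 5.2. Results for the constraint violation function.

LEMMA 5.2. *Suppose that $\zeta\le\sigma^2/6$ and $d_0=\operatorname{dist}(x,\Omega)\le\sigma^2/12$. Then $\mathrm{RESTORE}(x)$ lies within $\zeta$ of $\Omega$ and within $4d_0/\sigma^2+6K\zeta$ of $x$.*

*Proof.* Consider an iterate at distance $d_j\le\sigma^2/6$ from $\Omega$. Write it as $\bar x+u$, where $\bar x$ is a nearest feasible point, and linearize at $\bar x$. By (A2), the KKT conditions for the nearest point hold. Thus $u=A^T\mu$ for some $\mu\in\Lambda$ with $\mu^Tb=0$, and

$$
\|u\|^2=\mu^Tr(u)\le\mu^T[r(u)]\le\|u\|\,\|[r(u)]\|/\sigma.
$$

Also $u^TG(u)=(r(u)+b)^T[r(u)]\ge\|[r(u)]\|^2$. Hence

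$$
\|u-G(u)\|^2\le\|u\|^2-\|[r(u)]\|^2\le(1-\sigma^2)d_j^2 .
$$

By Lemma 2.2,

$$
d_{j+1}\le(1-\sigma^2/2)d_j+\tfrac32d_j^2+\sigma^2\zeta/8\le(1-\sigma^2/4)d_j+\sigma^2\zeta/8.
$$

Induction gives $d_j\le(1-\sigma^2/4)^jd_0+\zeta/2\le\sigma^2/6$. By (4.1), $d_{6K}\le\zeta$. Step $j$ has length at most $d_j+\sigma^2\zeta/8$, and summing gives the second claim. ∎

### 5.3. Results for the objective function.

A small relative error in a step can increase $f$, because $\nabla f$ need not vanish at a constrained solution. We therefore measure progress by the Moreau envelope

$$
V(\bar x)=\min_{x\in\Omega}\Big\{f(x)+\frac{1}{2\gamma}\|x-\bar x\|^2\Big\},
$$

as Davis and Drusvyatskiy [9] do in another setting. The minimum is attained because $f^*$ is finite. The algorithm never evaluates $V$.

LEMMA 5.3. *Let $\gamma\le\sigma/12$ and $\bar x\in\Omega$, and let $\hat x=\bar x+d$ attain $V(\bar x)$. There is a $\mu\in\Lambda$, supported on the constraints active at $\hat x$, such that*

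$$
\nabla f(\hat x)+J(\hat x)^T\mu=-d/\gamma,\qquad\|\mu\|\le3/\sigma.
$$

*Moreover, $\|d-e^*\|\le6\gamma\|d\|/\sigma$ and $\|d\|\le2\|e^*\|$.*

*Proof.* Comparison with $\bar x$ gives $\|d\|^2/(2\gamma)\le f(\bar x)-f(\hat x)\le\|d\|$, so $\|d\|\le2\gamma$. Assumption (A2) at $\hat x$ gives the multiplier and its bound. Every constraint active at $\hat x$ belongs to $I$, so we regard $\mu$ as indexed by $I$. Set

$$
g'=\nabla f(\hat x)+(J_I(\hat x)-A)^T\mu,\qquad a=A^T(AA^T)^{-1}\big(r(d)-C_I(\hat x)\big).
$$

Then $\|g'-g\|\le4\|d\|/\sigma$ and $\|a\|\le\|d\|^2/(2\sigma)\le\gamma\|d\|/\sigma$.

We have $r(d-a)=C_I(\hat x)$ and $-\gamma g'-d=\gamma A^T\mu$. These are the optimality conditions showing that $d-a$ is the projection of $-\gamma g'-a$ onto $Q$. Since projection is nonexpansive,

$$
\|d-e^*\|\le\gamma\|g'-g\|+2\|a\|\le6\gamma\|d\|/\sigma\le\|d\|/2. \qquad ∎
$$

We can now prove the main result.

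THEOREM 5.4. *Assume (A1)–(A3), and let $\nu=\nu(\sigma)$ be sufficiently small. For every $\varepsilon\in(0,1]$, the reflection algorithm returns an $\varepsilon$-KKT point after*

$$
O\big(n\,\varepsilon^{-2}\log^6(2/\varepsilon)\big)
$$

*evaluations of $(f,h)$. The constant depends only on $\sigma$. If $\nabla f$ and $\nabla h$ replace the finite differences, then $O(\varepsilon^{-2}\log^6(2/\varepsilon))$ evaluations of these gradients suffice.*

*Proof.* Let $\bar x$ be a feasible point nearest to the current $x$, and linearize at $\bar x$. We maintain the two properties

$$
\|x-\bar x\|\le\zeta,\qquad\|e^*\|\le\ell.
$$

They hold initially by Lemma 5.2 and the bound $\|e^*\|\le\gamma$. For small $\nu$, the initial $\bar x$ is within distance $1$ of $x_0$, and so $V(\bar x)-f^*\le2$.

*Accuracy of the step.* At each call of STEP, $\ell_{\min}\le\ell\le\gamma$. Put $E=5\kappa^2K^2\ell^2$. For small $\nu$ we have $\kappa K\ell\le\sigma/2$. On the ball of radius $\kappa K\ell$, Lemma 2.2 then gives

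$$
\|\widetilde G-G\|\le3\zeta+\tfrac32\kappa^2K^2\ell^2\le E.
$$

Also $\|\tilde g-g\|\le2\zeta\le E/\ell$. The lower bound in (5.1) follows from (4.1), and the upper bound holds if $5\kappa^3\nu\le1$. Proposition 5.1 yields

$$
\|e-e^*\|\le5\kappa^3\nu\ell. \tag{5.8}
$$

*Rejected steps.* If $\|e\|\le\ell/4$, then (5.8) gives $\|e^*\|\le\ell/2$ for small $\nu$. Both properties therefore survive the halving of $\ell$.

*Accepted steps.* Let $\hat x=\bar x+d$ be as in Lemma 5.3. That lemma and (5.8) give $\|e-d\|=O(\nu\ell)$. Since $\|e\|>\ell/4$, we have $\|d\|\ge\ell/5$ for small $\nu$.

Note that $K\zeta\le K\gamma\ell\le\nu\ell$. Thus $\|x+e-\hat x\|=O(\nu\ell)$, and Lemma 5.2 applies to $x+e$. The new iterate is within $\zeta$ of its nearest feasible point $\bar x^+$, and $\ell$ is reset to $\gamma$, so both properties hold again. The same lemma gives $\|\bar x^+-\hat x\|=O(\nu\ell)$.

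Fix $\nu$ small enough for all of the preceding requirements, and so that $\|\bar x^+-\hat x\|\le\ell/10\le\|d\|/2$. Then

$$
V(\bar x^+)\le f(\hat x)+\frac{\|\hat x-\bar x^+\|^2}{2\gamma}\le V(\bar x)-\frac{3\|d\|^2}{8\gamma}. \tag{5.9}
$$

*Number of evaluations.* Every accepted step has $\|d\|\ge\gamma\varepsilon/40$, and $V\ge f^*$. By (5.9), there are $O(1/(\gamma\varepsilon^2))=O(K^3\varepsilon^{-2})$ accepted steps. At each iterate, STEP is called $O(\log(2/\varepsilon))$ times, with $O(K^2)$ gradient estimates per call. Restoration uses $6K$ further estimates. Each estimate costs $n+1$ evaluations, which gives the stated bounds.

*Optimality at termination.* When the algorithm stops, $\|e^*\|<\gamma\varepsilon/8$. By Lemma 5.3, $\|d\|\le\gamma\varepsilon/4$, and hence $\|x-\hat x\|\le\gamma\varepsilon$. With the multiplier of that lemma,

$$
\|\nabla f(x)+J(x)^T\mu\|\le\varepsilon/4+(1+3/\sigma)\gamma\varepsilon\le\varepsilon.
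$$

The other two conditions of Definition 2.1 follow from $\|C(x)-C(\hat x)\|\le\varepsilon$. ∎

Our last upper bound uses a gradient domination condition. For some $\alpha\in(0,1]$, it requires

$$
2\alpha\,(f(x)-f^*)\le\|\nabla f(x)+J(x)^T\mu\|^2 \tag{5.10}
$$

for all $x\in\Omega$ and all $\mu\in\Lambda$ supported on the constraints active at $x$. It holds, for example, if the inequalities are convex, the equalities are affine, and $f$ is $\alpha$-strongly convex on $\Omega$.

COROLLARY 5.5. *Under the hypotheses of Theorem 5.4 and (5.10), the same algorithm stops after $O(n\alpha^{-1}\log^7(2/\varepsilon))$ evaluations. It does not need to know $\alpha$.*

*Proof.* Lemma 5.3 and (5.10) give

$$
V(\bar x)-f^*\le\frac{\|d\|^2}{2\alpha\gamma^2}+\frac{\|d\|^2}{2\gamma}\le\frac{\|d\|^2}{\alpha\gamma^2}.
$$

By (5.9), each accepted step multiplies $V-f^*$ by at most $1-3\alpha\gamma/8$. Also by (5.9), a step can be accepted only while $V-f^*$ is at least a fixed multiple of $\gamma\varepsilon^2$. There are therefore $O(\alpha^{-1}\log^4(2/\varepsilon))$ accepted steps. The cost per iterate is as before. ∎

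## 6. Choice of the constraint violation function.

Both constructions below use the Huber function $H_R$, which equals $\frac12\|x\|^2$ for $\|x\|\le R$ and $R\|x\|-\frac12R^2$ otherwise.

### 6.1. Optimality of the squared Euclidean violation.

The rate in Theorem 5.4 is already necessary when no constraint is active. The proof adapts the chain construction of Carmon *et al.* [6]. Related lower bounds for function values are studied in [17, 18], and we include this one to make the comparison self-contained.

PROPOSITION 6.1. *There are absolute constants $c,c'>0$ with the following property. If $\varepsilon\le c$ and $n\ge c'\varepsilon^{-2}\log(1/\varepsilon)$, every deterministic method needs at least $cn\varepsilon^{-2}$ evaluations of $(f,C)$ to return an $\varepsilon$-KKT point on some problem satisfying (A1)–(A3).*

*Proof.* Take the single inequality $c_1\equiv-2$ and $x_0=0$. The task is then to make $\|\nabla f\|\le\varepsilon$.

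Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For orthonormal vectors $a_1,\dots,a_T$, put $z_0=1$ and $z_t=a_t^Tx$, and define

$$
F(x)=\tfrac14H_R(x)-\Big(1-\chi\big(\tfrac{\|x\|}{2R}\big)\Big)\sum_{t=1}^T\chi(z_{t-1})(2+\arctan z_t).
$$

The sum is $O(T)$, its gradient is $O(\sqrt T)$, and its Hessian is $O(1)$, with absolute constants. Let $R$ be a sufficiently large absolute multiple of $\sqrt T$. Then the Huber term ensures that $\|\nabla F(x)\|\ge\frac14$ for $\|x\|\ge R$.

If $\|x\|\le R$ and $z_T<1$, let $t$ be the first index with $z_t<1$. Then

$$
a_t^T\nabla F(x)\le\frac{z_t}{4}-\frac{1}{1+z_t^2}\le-\frac14 .
$$

For an absolute constant $L$, the gradient of $F$ is $L$-Lipschitz and bounded by $L\sqrt T$, and $F(0)-\inf F\le LT$. Choose

$$
T=\lfloor(5L\varepsilon)^{-2}\rfloor,\qquad f(x)=25L\varepsilon^2F\big(x/(5L\varepsilon)\big).
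$$

Then (A1)–(A3) hold. In the coordinates of $F$, a successful output must have $\|x\|\le R$ and $z_T\ge1$.

Count the output as a query, and divide the first $T\lfloor n/4\rfloor$ queries into $T$ equal blocks. In block $t$, answer as though $z_t=\dots=z_T=0$. After that block, choose a unit vector $a_t$ such that:

- it is orthogonal to $a_1,\dots,a_{t-1}$ and to the queries of block $t$;
- $|a_t^Tx|\le\frac12$ for every earlier query with $\|x\|\le2R$.

The first requirement leaves a subspace of dimension at least $n/2$. A uniformly random unit vector in it violates any one of the remaining inequalities with probability at most $2\exp(-n/(64R^2))$. There are at most $nT$ inequalities, so a valid choice exists when $c'$ is large.

All answers agree with the final function. Indeed, a query with $\|x\|\ge2R$ does not involve the vectors $a_j$. Any other query in block $t$ has $z_t=0$ and $z_j\le\frac12$ for $j>t$, so the terms after the $t$-th vanish. None of these queries is a successful output. ∎

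### 6.2. The maximum violation.

Now replace $h$ by $h_\infty=\|[C]\|_\infty$. Maxima of affine functions are classical hard instances [16], and Kerger [11] uses them to prove a near-quadratic deterministic lower bound for convex minimization from exact values. The instances here must also satisfy (A1)–(A3), so that Theorem 5.4 solves them with $O(n)$ evaluations of $(f,h)$ at a fixed accuracy.

THEOREM 6.2. *Let $n\ge1000$ and $2\le m\le n/2$. Consider a possibly randomized method that makes at most $mn/(200\ln m)$ evaluations of $(f,h_\infty)$. There is a convex problem with $m$ linear inequalities, satisfying (A1)–(A3) with $\sigma=\frac15$, on which the method returns a $\frac1{100}$-KKT point with probability less than $\frac12$.*

*Proof.* Put $q=n-m$, and write the variables as $(x,t)\in\mathbb R^q\times\mathbb R^m$. Let $W$ be the matrix with independent rows $\omega_i\sim N(0,I_q/q)$. Start at the origin, and take

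$$
f(x,t)=\frac15\Big(H_4(x)+\frac1{\sqrt m}\sum_it_i\Big),\qquad c_i(x,t)=\frac15(\omega_i^Tx-t_i)\le0.
$$

Let $\bar\omega=m^{-1/2}\sum_i\omega_i$. The standard bound for Gaussian matrices gives $\|W\|\le3$ with probability at least $1-e^{-q/2}$. On this event, (A1) and (A2) hold because $J=\frac15(W,\,-I_m)$. On $\Omega$ we have $5f\ge H_4(x)+\bar\omega^Tx\ge-\frac92$, which gives (A3).

At a $\frac1{100}$-KKT point of such a problem, the two blocks of the stationarity condition give

$$
\|\mu-m^{-1/2}\mathbf 1\|\le\tfrac1{20},\qquad\|\nabla H_4(x)+W^T\mu\|\le\tfrac1{20}.
$$

Hence $\hat\omega=-\nabla H_4(x)$ satisfies $\|\hat\omega-\bar\omega\|\le\frac15$. We show that so accurate an estimate is unlikely.

Fix the internal randomness of the method, and suppose that it makes exactly $N$ queries, with $N\le mn/(200\ln m)\le mq/(100\ln m)$. The objective is independent of $W$. Strengthen the oracle so that it reports $\max_i(\omega_i^Tx-t_i)$ and the least index attaining this maximum.

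*The conditional distribution.* Given the transcript, the rows of $W$ are independent. Almost surely, each row has a density proportional to $e^{-q\|\omega\|^2/2}$ on a convex subset of an affine subspace.

This follows by induction on the queries. Given the earlier answers, the numbers $\omega_i^Tx-t_i$ are independent, and each is either constant or has a density. The next answer imposes a linear equation on one row and a separate linear inequality on each other row. Conditioning therefore preserves the stated form.

*The conditional variance.* Let $\widehat W$ be the conditional mean of $W$, extended measurably to impossible transcripts. Fix an index sequence $\iota\in\{1,\dots,m\}^N$. Simulate the method by answering its $k$-th query with the index $\iota_k$ and the value $\omega_{\iota_k}^Tx-t_{\iota_k}$. Let $\widehat W^\iota$ be the estimate associated with the simulated transcript.

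The simulation makes $N\le mq/4$ adaptive linear measurements of $W$. Conditional on them, $W$ is Gaussian on an affine space of dimension at least $3mq/4$, with variance $1/q$ in each direction. A ball has the largest Gaussian measure when it is centered at the mean. Using $\Pr(\chi_k^2\le2k/3)\le e^{-k/36}$, we obtain in the Frobenius norm

$$
\Pr\big(\|W-\widehat W^\iota\|_F^2<m/2\big)\le e^{-mq/48}.
$$

The actual $\widehat W$ equals $\widehat W^\iota$ for the realized index sequence. A union bound gives

$$
\Pr\big(\|W-\widehat W\|_F^2<m/2\big)\le m^Ne^{-mq/48}\le e^{-mq/96}.
$$

By Markov's inequality, outside a set of transcripts of probability $2e^{-mq/96}$, the conditional expectation of $\|W-\widehat W\|_F^2$ is at least $m/4$. For these transcripts, independence of the rows gives

$$
\mathbb E\big(\|\bar\omega-\hat\omega\|^2\mid\text{transcript}\big)\ \ge\ \frac1m\,\mathbb E\big(\|W-\widehat W\|_F^2\mid\text{transcript}\big)\ \ge\ \frac14 .
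$$

*Concentration.* By the Brascamp–Lieb inequality [4], a $1$-Lipschitz function has variance at most $1/q$ under a density proportional to $e^{-q\|W\|_F^2/2}$ on a convex set. Apply this conditionally to $W\mapsto\|\bar\omega-\hat\omega\|$. Its conditional mean is at least $\sqrt{1/4-1/q}\ge\frac25$. By Chebyshev's inequality, it is at most $\frac15$ with conditional probability at most $25/q$.

Since $q\ge500$, the overall probability of an accurate estimate is at most

$$
2e^{-mq/96}+25/q<\tfrac12(1-e^{-q/2}).
$$

The method therefore cannot succeed with probability $\frac12$ for every $W$ with $\|W\|\le3$. ∎

## 7. Illustration and discussion.

### 7.1. Why restoration alone is not enough.

Consider minimizing $-2a-b$ subject to $a\le0$ and $a+b\le0$. The solution is the origin, with multipliers $(1,1)$. Take a gradient step from the origin to $t(2,1)$, and restore feasibility by following the gradient flow of $\frac12h$.

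While both constraints are violated, their values $w$ satisfy

$$
\dot w=-\begin{pmatrix}1&1\\1&2\end{pmatrix}w,\qquad w(0)=t(2,3)^T.
$$

With $\theta=(\sqrt5-1)/2$, the slow and fast eigenvectors are $(1,-\theta)$ and $(\theta,1)$. The initial vector has a positive component along each. Hence $w_2$ reaches zero while $w_1$ is still positive, and the flow ends at a point with $a=0$ and $b<0$.

Thus a gradient step followed by restoration does not even leave the solution fixed. Restoration finds a nearby feasible point, but not the nearest one. Lemma 3.3 supplies the control over individual constraints that the true projection requires.

### 7.2. Discussion.

The recommendation of the squared Euclidean violation in [2] rested on its smoothness and on the behavior of one algorithm. Under (A1)–(A3), it has a justification that is independent of any algorithm. For deterministic methods in high dimension, this single number is worth as much as all the constraint values, up to logarithmic factors. The maximum violation can cost almost a full factor $m$ more.

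The results have limits. They use exact values, including values at slightly infeasible points, whereas a filter only compares values. The dependence on $\sigma$, which reflects the relative weights of the constraints, has not been optimized, and no claim of practical efficiency is made. Linear independence is used in (3.1) and in the contraction of $T_k$, so the analysis does not cover the Mangasarian–Fromovitz condition alone. Finally, Proposition 6.1 shows that the $\ell_1$ violation cannot substantially improve on $h$ in its setting, but we have not determined whether it can match $h$.
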